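\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sc]{mathpazo}
\usepackage{booktabs,enumitem}
\usepackage{pgfplots}
\pgfplotsset{compat=1.18}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue!60!black]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{center}
{\LARGE\bfseries Why Does Squared Error Decide the Trade-off\\ at the Treatment Cutoff? A Short Proof\par}
\vspace{0.8em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Ranking people by estimated treatment effects uses more information than ranking them by a baseline prediction, but it also admits more noise. Fern\'andez-Lor\'ia, Hou, and Lor\'ia showed that the net gain is, to second order, proportional to the effect variance the baseline misses minus the mean squared error of the estimate, both measured at the treatment cutoff. We give a shorter, self-contained proof under weaker assumptions. The value of the chosen allocation traces a line as payoffs move from estimated to true effects, and optimality forces this line to become tangent to a parabola. One limit of a continuous integrand then replaces the three limits of indicator functions in the original proof. We never need to know how fast the cutoff converges or how ties are broken.

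\medskip
\noindent\textbf{Keywords:} treatment prioritization, heterogeneous treatment effects, convexity
\end{abstract}

% =====================================================================
\section{Introduction}
% =====================================================================

A retailer with coupons for a tenth of its customers can choose them using a purchase forecast alone, or it can estimate each customer's response from an experiment. The estimates find responsive customers whom the forecast overlooks. They also promote some customers by mistake. The central result of \citet[Proposition~8]{fhl}, the \textbf{trade-off at the cutoff}, says how these forces balance when both are small:
\[
\text{gain}\;\approx\;\frac{\text{density at the cutoff}}{2}\times\big(\text{missed effect variance}-\text{mean squared error}\big),
\]
where the variance and the error refer to people on the boundary of being treated.

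\emph{Why should the value of a ranking depend on a squared error?} The original proof answers by computation. It follows the people who cross the cutoff, shows that the cutoff moves much less than their scores do, and evaluates two parts of the gain separately. We obtain the formula from two observations that avoid this accounting.

\emph{The best value is a parabola.} Move everyone's payoff linearly from their estimated effect, at $s=0$, to their true effect, at $s=1$. To second order, the best attainable gain is quadratic in $s$. This takes one integral.

\emph{The chosen allocation is its tangent.} Now hold fixed the people selected by the estimates. Their value is a line in $s$. It cannot exceed the best value, and it equals the best value at $s=0$. In the limit it must therefore be the tangent at $s=0$, and the true gain is its height at $s=1$. The gap between a parabola and its tangent is a square, which is the squared error (\cref{fig:tangent}).

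\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[
  width=10.5cm, height=5.8cm, axis lines=left,
  xmin=-0.4, xmax=1.7, ymin=0, ymax=4.3,
  xtick={0,1}, xticklabels={{$s=0$ (estimates)},{$s=1$ (true effects)}},
  ytick={0,1,2,3,4}, ylabel={Scaled gain},
  legend pos=north east, legend cell align=left,
  legend style={font=\small, draw=none}, tick label style={font=\small}]
\addplot[blue!70!black, line width=1.2pt, domain=-0.4:1.5, samples=60] {2+(1-x)^2};
\addlegendentry{Best allocation}
\addplot[orange!80!black, dashed, line width=1.2pt, domain=-0.4:1.4, samples=2] {3-2*x};
\addlegendentry{Chosen allocation}
\draw[<->] (axis cs:1,1.06) -- (axis cs:1,1.96);
\node[font=\small, anchor=west] at (axis cs:1.02,1.5) {squared error};
\addplot[only marks, mark=*, mark size=1.6pt, forget plot] coordinates {(0,3) (1,1)};
\end{axis}
\end{tikzpicture}
\caption{\textbf{The true gain lies on a tangent.} In this example, the missed effect variance is 2 and the estimate adds independent noise of variance 1. At $s=1$ the tangent has height $2-1$.}
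\label{fig:tangent}
\end{figure}

\Cref{tab:compare} lists what each proof has to establish.

\begin{table}[ht]
\centering
\caption{\textbf{Two proofs of the trade-off.} Here $t$ is the size of the departures from the baseline ranking's score, and $c$ and $\hat c$ are the old and new cutoffs.}
\label{tab:compare}
\vspace{4pt}
\small
\begin{tabular}{@{}lll@{}}
\toprule
& Original proof & This proof \\
\midrule
Rescaled integrals whose limits are computed & Three & One \\
Their integrands & Signed, with indicators & Nonnegative, continuous \\
What must be shown about the cutoff & $\hat c\to c$, then $\hat c-c=o(t)$ & Only $\hat c\to c$ \\
True departures & Bounded & May be unbounded \\
Density at the cutoff & Positive & May vanish \\
\bottomrule
\end{tabular}
\end{table}

% =====================================================================
\section{Prioritization at a Fixed Capacity}\label{sec:setup}
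% =====================================================================

We use the model of \citet{fhl}. A person has a baseline $\theta$, an effect $\beta$, and an estimated effect $\hat\beta$. The \textbf{baseline-conditioned average treatment effect (BATE)} is $m=\E[\beta\mid\theta]$, which they write $m_\theta$. Effects and estimates depart from it on a common scale $t>0$:
\[
\beta=m+t\zeta,\qquad \hat\beta=m+t\xi,\qquad \E[\zeta\mid\theta]=\E[\xi\mid\theta]=0.
\]
The integrable variables $m$, $\zeta$, and $\xi$ stay fixed as $t\downarrow0$.

\subsection{Allocations and Cutoffs}

Fix a capacity $u\in(0,1)$. An \textbf{allocation} is a treatment probability $W\in[0,1]$ with $\E[W]=u$. It \textbf{follows} a score $S$ with \textbf{cutoff} $x$ if $W=1$ where $S>x$ and $W=0$ where $S<x$. The value of ranking by $S$ is $V(u;S)=\E[\beta W]$ for such an allocation. Ties may be broken at random or by any other rule. Let $c$ satisfy $\Prob(m\ge c)=u$, so that $\mathbf 1\{m\ge c\}$ follows the BATE.

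\subsection{Regularity Conditions}

Write $\Prob_b$ and $\E_b$ for the law of $(\zeta,\xi)$ given $m=b$ and its expectation.

\begin{assumption}[Regularity]\label{ass:reg}
\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item Near $c$, the BATE has a density $g$ that is positive almost everywhere and continuous at $c$.
\item $\Prob_b\to\Prob_c$ weakly as $b\to c$.
\item There is a random variable $M\ge0$ with $\E[M^2]<\infty$ such that, for all $b$ and $r$,
\[
\E_b[\zeta]=\E_b[\xi]=0,\qquad \Prob_b(|\zeta|+|\xi|>r)\le\Prob(M>r).
\]
\end{enumerate}
\end{assumption}

The original result assumes that (R1) $\zeta$ is bounded, (R2) $|\xi|$ is at most a square-integrable variable $\Xi$ independent of $\theta$, (R3) $g$ is positive and continuous near $c$, and (R4) $\Prob_b$ is continuous in $b$ near $c$. These conditions imply \cref{ass:reg} with $M=\Xi+\sup|\zeta|$ (\cref{app:conditions}), so our proof covers the whole of that result.

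\subsection{Related Work}\label{sec:related}

The trade-off and the only earlier proof of it that we know are due to \citet{fhl}. We keep two of their devices: discarding people far from the cutoff by a second-moment bound, and rescaling distances from the cutoff by $t$. Inequality \eqref{eq:price} below also appears among their tools, although their proof of the trade-off does not use it. It underlies the minimization formula for conditional value-at-risk of \citet{ru}.

Credit risk offers the closest other work. When $\hat\beta=\beta$, the trade-off reduces to the granularity adjustment for expected shortfall, which grew out of quantile expansions \citep{gls,mw,gordy}. \citet{voropaev} derives that adjustment from a Taylor series for the density and differentiates it to obtain risk contributions, a formal counterpart of our tangent. That route needs derivatives that (R1)--(R4) do not supply, as well as a reason why the remainder can be differentiated.

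The remaining ideas are classical. The identity between the area under a stop-loss gap and half a variance is standard in actuarial theory \citep{kaas}. Comparing two optimization problems by evaluating each at the other's solution is the envelope argument of \citet{danskin}. That slopes of convex functions converge along with the functions, wherever the limit is differentiable, is often called Griffiths' lemma \citep{griffiths,rockafellar}. \citet{hp} use convexity in a similar spirit to shorten proofs in asymptotic statistics. Our contribution is to combine these ideas into a proof of the trade-off. We prove each in the form we need and assume none of the cited results.

\Cref{sec:spread} computes the one limit, and \cref{sec:tradeoff} turns it into the trade-off. \Cref{app:proofs} contains the complete proofs.

% =====================================================================
\section{The Value of a Small Spread}\label{sec:spread}
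% =====================================================================

Suppose each treatment slot is sold at a price $x$ to people whose payoff from it is $S$. The value of an allocation $W$ is the revenue $ux$ plus the buyers' surplus, and the surplus is largest when those with $S>x$ buy. Writing $a_+=\max\{a,0\}$,
\begin{equation}\label{eq:price}
\E[SW]=ux+\E[(S-x)W]\;\le\;ux+\E[(S-x)_+]=:B(x;S),
\end{equation}
with equality if $W$ follows $S$ with cutoff $x$.

The bound $B$ is easier to study than the allocation because it involves no capacity constraint and no jump at the cutoff. The next proposition says how much it rises when payoffs are spread around the BATE.

\begin{proposition}[A small spread]\label{prop:spread}
Under \cref{ass:reg}, let $Z$ be a fixed linear combination of $\zeta$ and $\xi$. As $t\downarrow0$ and $x\to c$, at any relative rates,
\begin{equation}\label{eq:spread}
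\frac{B(x;m+tZ)-B(x;m)}{t^2}\;\longrightarrow\;\frac{g(c)}{2}\,\E_c[Z^2].
\end{equation}
\end{proposition}

The limit is an average area. Apart from a linear term with mean zero, a departure $z$ adds surplus only for people within $|z|$ of the price on one side, and their gains form a triangle of area $z^2/2$. Both terms in \eqref{eq:spread} use the same price, which is why the speed of $x\to c$ is irrelevant.

% =====================================================================
\section{From Estimated Value to True Value}\label{sec:tradeoff}
% =====================================================================

\Cref{prop:spread} concerns people who are selected and rewarded by the same score. Ranking by estimates selects on $\hat\beta$ but earns $\beta$. To connect the two, consider the payoffs
\begin{equation}\label{eq:path}
S_s=\hat\beta+s(\beta-\hat\beta)=m+tZ_s,\qquad Z_s=\xi+s(\zeta-\xi),\qquad s\in\R.
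\end{equation}
Let $W$ follow $\hat\beta$ with cutoff $\hat c$, and define a line and a parabola in $s$:
\begin{equation}\label{eq:line}
\ell_t(s)=\frac{\E[S_sW]-V(u;m)}{t^2},\qquad p(s)=\frac{g(c)}{2}\,\E_c[Z_s^2].
\end{equation}
We apply \eqref{eq:price} at two prices. The old cutoff $c$ shows that, in the limit, the line lies below the parabola. The new cutoff $\hat c$ shows that it reaches the parabola at $s=0$. Reading off the tangent at $s=1$ gives the result.

\begin{proposition}[The trade-off at the cutoff; \citealp{fhl}]\label{prop:main}
Under \cref{ass:reg}, and in particular under (R1)--(R4), as $t\downarrow0$,
\[
V(u;\hat\beta)-V(u;m)=\frac{g(c)}{2}\Big\{\Var(\beta\mid m=c)-\E\big[(\hat\beta-\beta)^2\mid m=c\big]\Big\}+o(t^2).
\]
\end{proposition}

Both terms can be seen in \cref{fig:tangent}. The variance term is the height of the parabola at $s=1$, the gain available to someone who knows the effects. The error term is the drop from the parabola to the tangent, the cost of having optimized at the wrong point.

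% =====================================================================
\section{Discussion}
% =====================================================================

It is natural to think that a second-order formula for the gain requires first-order control of the cutoff. The original proof obtains that control by showing that $\hat c-c=o(t)$. Our argument applies even when this rate is false. Take $g(b)=12b^2$ on $[-\frac12,\frac12]$, $u=\frac12$, and $\zeta=0$, so that $c=0$. Let $\xi$ be bounded and independent of $\theta$, with mean zero and $\E[\xi^3]\ne0$. For each $a$ and all small $t$,
\[
\Prob(\hat\beta\ge at)=\tfrac12-4t^3\,\E[(a-\xi)^3].
\]
Hence $\hat c=at$, where $a\ne0$ is the root of $\E[(a-\xi)^3]=0$. \Cref{ass:reg} still holds, and the proof gives a gain of $o(t^2)$.

The shorter proof leaves the limits of the result in place. The formula is local, and we give no rate for its remainder. Centering the estimates on the BATE also remains necessary: adding a constant to $\xi$ changes the squared error without changing who is treated.

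% =====================================================================
\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

% =====================================================================
\section{Proofs}\label{app:proofs}
% =====================================================================

\subsection{Proof for \texorpdfstring{\cref{sec:spread}}{Section 3}}

\begin{proof}[Proof of \cref{prop:spread}]
Multiply $M$ by a constant so that $\Prob_b(|Z|>r)\le\Prob(M>r)$ for all $b$ and $r$. Since $\E_b[Z]=0$ and $a_+=a+(-a)_+$,
\[
T_b(y):=\E_b[(y+Z)_+]-y_+=
\begin{cases}
\E_b[(Z-|y|)_+], & y\le0,\\
\E_b[(-Z-|y|)_+], & y>0.
\end{cases}
\]
Thus $\int T_c(y)\,dy=\E_c[Z^2]/2$, and $0\le T_b(y)\le\E[(M-|y|)_+]$, a bound whose integral is $\E[M^2]$. Also $T_b(y)\to T_c(y)$ as $b\to c$, by (A2) and the uniform integrability given by bounded second moments.

Choose $\varepsilon>0$ so that $g$ exists and is bounded on $[c-2\varepsilon,c+2\varepsilon]$, and let $|x-c|\le\varepsilon$. Conditioning on $m$ and substituting $m=x+ty$, the left side of \eqref{eq:spread} equals
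\[
\frac1t\,\E\Big[T_m\Big(\frac{m-x}{t}\Big)\Big]=\int_{|y|\le\varepsilon/t}g(x+ty)\,T_{x+ty}(y)\,dy+R,
\]
where the contribution $R$ of the event $|m-x|>\varepsilon$ satisfies
\[
0\le R\le t^{-1}\,\E[(M-\varepsilon/t)_+]\le\varepsilon^{-1}\,\E\big[M^2\,\mathbf 1\{M>\varepsilon/t\}\big]\to0.
\]
By dominated convergence, the integral tends to $g(c)\int T_c(y)\,dy=g(c)\,\E_c[Z^2]/2$.
\end{proof}

\subsection{Proof for \texorpdfstring{\cref{sec:tradeoff}}{Section 4}}

\begin{proof}[Proof of \cref{prop:main}]
Use the notation of \eqref{eq:path} and \eqref{eq:line}. Since $\hat\beta\to m$, (A1) gives $\Prob(\hat\beta\ge c+\varepsilon)<u<\Prob(\hat\beta>c-\varepsilon)$ for each $\varepsilon>0$ and all small $t$. Hence $\hat c\to c$.

\emph{Two prices.} Since $\E[\zeta\mid m]=0$, we have $V(u;m)=\E[m\,\mathbf 1\{m\ge c\}]$. So \eqref{eq:price} gives
\[
V(u;m)=B(c;m)\le B(\hat c;m),\qquad \E[S_sW]\le B(c;S_s),\qquad \E[S_0W]=B(\hat c;S_0).
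\]
By \cref{prop:spread}, for every fixed $s\in\R$,
\[
\ell_t(s)\le\frac{B(c;S_s)-B(c;m)}{t^2}\to p(s),
\qquad
\ell_t(0)\ge\frac{B(\hat c;S_0)-B(\hat c;m)}{t^2}\to p(0).
\]

\emph{The tangent.} Write $\ell_t(s)=\ell_t(0)+sk_t$. The two bounds show that $\ell_t(0)\to p(0)$ and $sk_t\le p(s)-p(0)+o(1)$. Using this at $s>0$ and at $-s$,
\[
\frac{p(0)-p(-s)}{s}\le\liminf_{t\downarrow0}k_t\le\limsup_{t\downarrow0}k_t\le\frac{p(s)-p(0)}{s}.
\]
Letting $s\downarrow0$ gives $k_t\to p'(0)$. Therefore
\[
\ell_t(1)\to p(0)+p'(0)=\frac{g(c)}{2}\,\E_c\big[\xi^2+2\xi(\zeta-\xi)\big]=\frac{g(c)}{2}\,\E_c\big[\zeta^2-(\xi-\zeta)^2\big].
\]
This is the claim, because $t^2\ell_t(1)=V(u;\hat\beta)-V(u;m)$, $t^2\E_c[\zeta^2]=\Var(\beta\mid m=c)$, and $t(\xi-\zeta)=\hat\beta-\beta$.
\end{proof}

% =====================================================================
\section{The Original Conditions}\label{app:conditions}
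% =====================================================================

Suppose (R1)--(R4) hold. Then (R3) gives (A1) and forces $0<u<1$. Condition (R4) gives (A2), whether continuity is meant in the weak sense or a stronger one. Because $m$ is a function of $\theta$, both departures have mean zero given $m$, and $\Xi$ is independent of $m$. So (A3) holds with $M=\Xi+\sup|\zeta|$ for all $b$ outside a null set for the law of $m$.

It remains to remove that null set. The values of $b$ outside it accumulate at $c$, and (A3) passes to weak limits: the tail bound by the portmanteau theorem, and the zero means by uniform integrability. Hence (A3) holds at $b=c$. Setting $\Prob_b=\Prob_c$ on the null set makes it hold everywhere, preserves (A2), and leaves $\Prob_c$ unchanged.

\end{document}
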